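# Exact Emulation of the Four-Arm Separable Effects Trial for Recurrent Events with State-Dependent Mortality, and Sharp Limits on Its Size

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper is motivated by comparisons of treatments that affect both a recurrent event and survival. Tests of the separable direct effect use estimated weights to imitate a four-arm trial that was never run. We ask how large a four-arm trial can be reproduced, in distribution, from an uncensored two-arm trial of $n$ patients. The recurrent event process is unrestricted. The death hazard is an unknown function, with a known upper bound, of time and a discrete summary of the event history. We construct an emulator that uses no weights and whose output, unless it reports failure, coincides with an exact four-arm sample. For finite-valued summaries, its failure probability vanishes when the arm sizes, as fractions of $n$, strictly satisfy four linear inequalities. If one inequality is violated at a law with positive bounded intensities, every procedure has local worst-case total variation error tending to one. When the summary is the full event count, hazards are bounded away from zero, and the event rates differ by a factor $r>1$, linear size is impossible. The largest balanced trial then has $n^{1-\{\log r+o(1)\}/\log\log n}$ patients for Poisson events, and we find the exact exponent for negative binomial events. The construction also gives a test of equal recurrent event laws that holds its level at every sample size under unequal, unknown death hazards.

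## 1. Introduction

Patients who receive a ventricular assist device may bleed repeatedly, and the choice of device can affect both how often they bleed and how long they live. Huang, Zhou, Zhang and Song (2026) studied this problem in the INTERMACS registry, where recipients of biventricular devices died much earlier than matched recipients of left ventricular devices. The clinical question is whether one device would cause more bleeding than the other if its own action on mortality were held fixed.

The usual summaries do not answer this question. The mean frequency function (Ghosh and Lin, 2000) grows with survival time. The while-alive rate (Mao, 2023) still depends on survival when the event rate changes over time. The separable effects framework (Stensrud et al., 2022; Janvin et al., 2024) instead splits the treatment into a component $A_Y$ acting on recurrences and a component $A_D$ acting on death. The question then concerns a four-arm trial, of which only the two arms with $A_Y=A_D$ are observed. Huang et al. base their test, PR-MSMaT, on weights intended to imitate the missing arms.

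We determine how far this imitation can be taken. Its strongest form would deliver a data set with the joint distribution of the missing trial, to which any estimator or test could be applied unchanged. We allow arbitrary recurrent event processes. We assume that the death hazard has a known upper bound and depends on the past through a discrete state, such as the event count. Under these assumptions we obtain four results.

1. The missing trial can be produced exactly, apart from a reported failure event, by giving real patients of one arm real death times from the other (Theorem 1).
2. With finitely many states and positive bounded intensities, the attainable arm sizes form an explicit polytope. Our emulator attains its interior, and no procedure goes beyond it, even approximately (Theorem 2).
3. When the state is the uncapped count and hazards are bounded away from zero, any proportional effect on a Poisson or negative binomial event rate forces a balanced trial to have sublinear size. We find the sharp exponents (Theorem 3).
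4. Equality of the two recurrent event laws can be tested with a finite-sample level guarantee (Theorem 4).

Section 2 revisits weighting and related work. Section 3 sets out the model. Section 4 presents the emulator and its limits, and Section 5 evaluates them in examples. Section 6 applies the construction to testing, and Section 7 concludes. Proofs are in the Appendix.

## 2. Weight-Based Emulation: A Revisit

The weight $W^D$ used by Janvin et al. (2024) and Huang et al. (2026) is the likelihood ratio of a missing arm to an observed arm. Weighting has two limitations as a means of emulation.

(i) It reproduces expectations, and errors in the weights enter at first order. For example, multiplying the weights for the missing arm by $1+n^{-1/4}$ preserves their uniform consistency but shifts the PR-MSMaT statistic by order $n^{1/4}$. Its level therefore depends on more than consistent weights.

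(ii) Turning weights into samples is costly. The closest general result that we know is that of Thams et al. (2023). Their resampling scheme transfers tests to a target distribution using $o(\sqrt n)$ resampled observations, with known or sufficiently accurate estimated weights. Their exact alternative, rejection sampling, requires known bounded weights.

Our emulator is exact and reaches linear size although the weights are unknown. Its ingredients have precedents. Exponential clocks that are run down during exposure are due to Sellke (1983). Our randomized cumulative hazard corresponds to the beta product of Fay, Brittain and Proschan (2013) and the fiducial survival curve of Cui and Hannig (2019), whose inversion essentially gives our clocks when there is a single state. Replacing ranks by fresh order statistics goes back to Bell and Doksum (1965). The death schedule is a Poisson embedding, as in Brémaud and Massoulié (1996). Mandel et al. (2016) replay logged transitions to simulate new policies in discrete time.

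Our error criterion is the deficiency of Le Cam (1964). The lower bound compares Bayes risks in a product model, as Axelrod et al. (2024) do for sample amplification. To our knowledge, the exchange of death schedules between arms, the resulting size region, and the exponents for uncapped counts are new.

## 3. Separable Effects Framework in Continuous Time

Let $\tau$ be the end of follow-up. A *path* $\omega$ is the counting function $N(t)$, $0\le t\le\tau$, of the finitely many recurrent events that a patient would have in the absence of death. The *state* $X(t)=X(t,\omega)$ is a known function of the path before $t$. It takes values in a countable set $\mathcal X$ and is left-continuous in $t$ with finitely many steps. Examples are $N(t-)$, the capped count $\min\{N(t-),J\}$, and the indicator of an event in the past 30 days.

Arm $(a,b)$ receives $A_Y=a$ and $A_D=b$. We assume the following.

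(i) In arm $(a,b)$ the path has law $Q_a$, which is arbitrary.

(ii) Given the path, the death time $D$ has survival function
$$
S_b(t,\omega)=e^{-\Lambda_b(t,\omega)},\qquad \Lambda_b(t,\omega)=\int_0^t\lambda_b\{s,X(s,\omega)\}\,ds,
$$
where $\lambda_b:[0,\tau]\times\mathcal X\to[0,L]$ is unknown and measurable, and $L$ is known.

(iii) Patients are independent and are observed on $[0,D\wedge\tau]$.

This is the continuous-time g-formula under the dismissible component conditions, with the history entering the death hazard through the state. The parameter is $P=(Q_0,Q_1,\lambda_0,\lambda_1)$.

We observe $n_a$ patients from arm $(a,a)$. In limits, $n=n_0+n_1\to\infty$ and $n_a/n\to\pi_a\in(0,1)$. The target trial has $m_{ab}$ patients in arm $(a,b)$ and joint law $T_P$.

An *emulator* is a randomized map from the observed data to either a four-arm data set or the symbol "failure". Its error $\mathrm{err}(P)$ is the total variation distance between the law of its output and $T_P$. It is *exact* if
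$$
\Pr\nolimits_P(\text{output}\in F)\le T_P(F)\quad\text{for every }P\text{ and every measurable set }F\text{ of data sets}. \tag{1}
$$
For an exact emulator, $\mathrm{err}(P)$ equals the failure probability.

Write
$$
q_a(t,x)=Q_a\{X(t)=x\},\qquad p_{ab}(t,x)=\mathbb E_{Q_a}\big[S_b(t)1\{X(t)=x\}\big],
$$
so that $e^{-L\tau}q_a\le p_{ab}\le q_a$. Let $w_a$ and $v_a$ be the smallest constants such that
$$
S_{1-a}\le w_aS_a\quad(dt\otimes Q_a\text{-a.e.}),\qquad
p_{1-a,a}\le v_a\,p_{aa}\quad(\text{all }x,\text{ a.e. }t). \tag{2}
$$
Thus $w_a\in[1,e^{L\tau}]$ is the largest weight $W^D$ of a *living* patient in arm $a$. The constant $v_a$ compares the risk sets of the two arms that share the hazard $\lambda_a$. We set $v_a=\infty$ if no finite constant exists.

The time spent in thinly populated states is measured by
$$
\eta_a(k)=\sum_x\int_0^\tau\phi\{kq_a(t,x)\}\,dt,\qquad \phi(\mu)=\min(\mu,1/\mu).
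$$
*Condition (S)* requires $\eta_a(k)\to0$ as $k\to\infty$, for $a=0,1$. It holds for every $P$ when $\mathcal X$ is finite. It also holds for the uncapped count of a Poisson process whose rate is bounded away from zero and infinity (Appendix II).

We call $P$ *regular* if both hazards are positive and each $Q_a$ has a positive, bounded, predictable intensity $h_a(t,\omega)$. For regular $P$, let $\mathcal N_n(\Delta)$ be the set of parameters whose intensities and hazards lie between $1-\Delta/\sqrt n$ and $1$ times those of $P$.

## 4. Clock-and-Schedule Emulator (CaSE)

The emulator separates the question of when a death occurs from the question of who dies. Give each patient in a group a positive number, called a *clock*. A *schedule* is a set of points $(t,x,u)$ in $[0,\tau]\times\mathcal X\times(0,\infty)$. Let $R(t,x)$ count the patients who are alive just before $t$ and in state $x$.

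**Clock rule.** Visit the points in time order. Ignore $(t,x,u)$ if $u>R(t,x)$. Otherwise, find the smallest clock among these $R(t,x)$ patients and subtract it from each of their clocks. The patient whose clock reaches zero dies at $t$.

CaSE recovers clocks and a schedule from each observed arm, and then exchanges the schedules.

**Step 1.** Copy the first $m_{aa}$ patients of arm $a$ to the output. The other $k_a=n_a-m_{aa}$ patients are *donors*. Report failure if $k_a<m_{a,1-a}$.

**Step 2.** Treat each donor group separately. Let its $j$th death occur at time $t_j$ in state $x_j$. Let $\mathcal R_j$ be the set of donors then at risk in that state, and put $R_j=|\mathcal R_j|$. Draw independent standard exponential variables $E_j,E_i'$ and uniform variables $V_j$ on $(0,1)$. Give donor $i$ the clock
$$
e_i=\sum_{j:\,i\in\mathcal R_j}\frac{E_j}{R_j}+E_i'\,1\{D_i>\tau\}. \tag{3}
$$
The group's schedule consists of the points $(t_j,x_j,V_jR_j)$. Its *alarms* are a simulated Poisson process of intensity $L\,dt\,du$ on the region $\{(t,x,u):u>R(t,x)\}$.

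**Step 3.** To build arm $(a,b)$ with $b=1-a$, select the $m_{ab}$ donors of arm $a$ with the largest clocks, keeping their original order. Subtract from their clocks the next largest clock $c$, with $c=0$ if all donors are selected. Apply the clock rule to these patients, using their own paths and the schedule of arm $b$. Write $R'(t,x)$ for the resulting risk counts.

**Step 4.** Stop and report failure as soon as either of the following occurs:

- (F1) an alarm $(t,x,u)$ of arm $b$ has $u\le R'(t,x)$;
- (F2) a selected donor is still alive in Step 3 at his or her real death time.

Otherwise, output the selected paths, cut at their new death times.

All four steps use only observed data. Only finitely many alarms need to be simulated, since only occupied states and heights $u\le m_{ab}$ matter.

**Theorem 1.** *Under assumptions (i)–(iii), CaSE is exact for all sample sizes.*

See Appendix I for the proof. The key fact is that the clocks (3) are exactly independent standard exponential variables, independent of the paths, whatever the hazard may be.

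The next theorem gives the attainable sizes.

**Theorem 2.** *Let $m_{ab}=\lfloor n\rho_{ab}\rfloor$ with $\rho_{ab}\ge0$. With the convention $\infty\cdot0=0$, consider the four inequalities*
$$
\rho_{aa}+w_a\,\rho_{a,1-a}\le\pi_a,\qquad \rho_{aa}+v_a\,\rho_{1-a,a}\le\pi_a,\qquad a=0,1. \tag{4}
$$

*(a) If all four hold strictly and $P$ satisfies (S), then CaSE has $\mathrm{err}(P)\to0$. If $P$ is also regular, the convergence is uniform over $\mathcal N_n(\Delta)$ for each $\Delta$.*

*(b) If one of them is violated and $P$ is regular, then every sequence of emulators satisfies*
$$
\lim_{\Delta\to\infty}\ \liminf_{n\to\infty}\ \sup_{P'\in\mathcal N_n(\Delta)}\mathrm{err}(P')=1 .
$$
*Moreover, every sequence of exact emulators fails at $P$ itself with probability tending to one.*

See Appendix III for the proof. Each observed arm supplies two resources, paths and death times, and (4) is the budget for each. The proof shows that the inequalities involving $w_a$ remain necessary when both hazards are known. Those involving $v_a$ remain necessary when both recurrent event laws are known.

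For an uncapped count, $v_a$ can be infinite. Patients with the higher event rate reach counts at which the other arm says little about mortality. The attainable size then depends on the tail of the count distribution.

**Theorem 3.** *Let $X(t)=N(t-)$, let all four arms have size $m$, and let $\lambda_0$ be bounded away from zero. Suppose that $M_a(t)=\mathbb E_{Q_a}N(t)$ satisfies $M_1=rM_0$ with $r>1$, and that $M_0$ has a density bounded away from zero and infinity.*

*Call $m$ attainable if CaSE has $\mathrm{err}(P)\to0$. Call it unattainable if, for every $\delta\in(0,1)$ and every sequence of emulators, the worst-case error tends to one over the parameters that differ from $P$ only in replacing $\lambda_0$ by a hazard between $(1-\delta)\lambda_0$ and $\lambda_0$.*

*(a) Let $Q_0,Q_1$ be Poisson, and let $m=\lfloor n^{1-s/\log\log n}\rfloor$ with $s>0$. Then $m$ is attainable if $s>\log r$ and unattainable if $s<\log r$.*

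*(b) Let $Q_0,Q_1$ be negative binomial, that is, Poisson given a gamma frailty of mean one and shape $\kappa$. Let $m=\lfloor n^s\rfloor$ with $0<s<1$. Then $m$ is attainable if $s<s^*$ and unattainable if $s>s^*$, where*
$$
s^*=\frac{\log\{1+\kappa/M_1(\tau)\}}{\log\{1+\kappa/M_0(\tau)\}}<1 .
$$

See Appendix IV for the proof. The case $r<1$ follows by relabeling the arms. For Poisson events with $r=1$, we have $v_0=v_1=1$, and Theorem 2 gives linear size. Thus an arbitrarily small fixed direct effect changes the order of the attainable size.

## 5. Analytic Examples

The values in this section are limits calculated from the theorems.

First, suppose that there are finitely many states, $Q_0=Q_1$, and $\lambda_1=0.2\lambda_0>0$. The weight for arm $(1,0)$ approaches $5$ for patients who die early. Rejection sampling with the *true* weights therefore keeps one fifth of the treated patients. Here $w_1=v_0=1$. With $n_0=n_1$, and with only this arm requested, CaSE keeps any fraction below one.

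Next, take the continuous-time version of the constant-rate design in Section 5 of Huang et al. (2026), modified by capping the count in the death hazard at $J\ge1$. Then $\tau=1$ and $\lambda_1=\lambda_0-1/2$, so $w_1=1$ and $w_0=e^{1/2}$. Under the null, $v_0=v_1=1$.

Under their alternative, the Poisson rates are $2$ in arm $0$ and $3/2$ in arm $1$. Let $T_J$ be the time of the $J$th event. For paths stopped at $t\wedge T_J$, the likelihood ratio of $Q_1$ to $Q_0$ is almost surely $(3/4)^{X(t)}e^{(t\wedge T_J)/2}$. Its extremes are approached at $(t,x)=(1,0)$ and $(0,J)$, so $v_0=e^{1/2}$ and $v_1=(4/3)^J$.

With equal allocation, the largest balanced four-arm trial has the following total size, as a fraction of $n$.

| Cap $J$ | 1 | 3 | 5 | 10 |
|---|---|---|---|---|
| Null: $2/(1+e^{1/2})$ | 0.755 | 0.755 | 0.755 | 0.755 |
| Alternative: $2/[1+\max\{e^{1/2},(4/3)^J\}]$ | 0.755 | 0.593 | 0.384 | 0.107 |

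Finally, take uncapped negative binomial counts with $\kappa=1$ and means $3/2$ and $2$. Under the conditions of Theorem 3, the size is $n^{s^*+o(1)}$ with $s^*\approx0.794$.

## 6. Application to Hypothesis Testing

Any test designed for the four-arm trial can be applied to the output of CaSE, with no rejection after a failure. By (1), its type I error cannot increase, and its power falls by at most $\mathrm{err}(P)$. This covers the null hypothesis of Huang et al., which is equality of the mean frequency functions in arms $(1,b)$ and $(0,b)$.

For the stronger null $Q_0=Q_1$, the clocks can be used without setting any patients aside. Fix a nonnegative boundary $\Gamma(t,\omega)$ that is continuous and nondecreasing in $t$ and depends only on the path up to $t$. Compute (3) for all patients, arm by arm, and put
$$
\zeta_i=\tau\wedge\inf\{t:\Gamma(t,\omega_i)\ge e_i\}.
$$
If some patient dies before $\zeta_i$, do not reject. Otherwise, apply a level-$\alpha$ permutation test to the records cut at $\zeta_i$. This procedure does not use the value of $L$.

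**Theorem 4.** *(a) If $Q_0=Q_1$, the test rejects with probability at most $\alpha$, for all $n_0,n_1,\lambda_0,\lambda_1$ and $\Gamma$.*

*(b) Let $\pi_0=\pi_1$. Let $P$ be regular, satisfy (S), and have $Q_0=Q_1=Q$ with intensity $h$. Consider alternatives that multiply the intensity in arm 1 by $1+g/\sqrt n$, where $g$ is bounded, predictable and not almost everywhere zero. Suppose that $\Gamma\ge\max(\Lambda_0,\Lambda_1)+\epsilon$ for some $\epsilon>0$, and put*
$$
\mathcal I=\frac14\,\mathbb E_Q\int_0^\tau g^2h\,e^{-\Gamma}\,dt,\qquad
\mathcal I^*=\frac12\,\mathbb E_Q\int_0^\tau g^2h\,\frac{S_0S_1}{S_0+S_1}\,dt .
$$
*The one-sided test comparing the arm means of $\int_0^{\zeta_i}g\,(dN_i-h\,dt)$ has limiting power $\Phi(\sqrt{\mathcal I}-z_\alpha)$, where $z_\alpha=\Phi^{-1}(1-\alpha)$. No sequence of level-$\alpha$ tests of $Q_0=Q_1$ has limiting power above $\Phi(\sqrt{\mathcal I^*}-z_\alpha)$, even if both hazards are known.*

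See Appendix V for the proof. For the ideal boundary $\Gamma=\max(\Lambda_0,\Lambda_1)+\epsilon$, comparison of the integrands gives
$$
\frac{\mathcal I}{\mathcal I^*}\ge \frac{e^{-\epsilon}}2\left\{1+\frac1{\max(w_0,w_1)}\right\}.
$$
This exceeds $0.80\,e^{-\epsilon}$ in the capped design of Section 5. The ideal boundary and scores depend on $P$, so in practice they must be chosen from external or pilot data. A poor choice affects power but not level.

## 7. Discussion

When mortality depends on the event history through finitely many states, a two-arm trial contains an exact four-arm trial of proportional size. At regular laws, the proportion is determined by the largest survivor weights and the largest risk-set ratios. When mortality may depend freely on an unbounded count, the patients with the most events determine the attainable size.

The lower bounds of Theorems 2 and 3 concern reproduction of the whole trial. A single functional, such as a mean count, may be estimable more precisely than they suggest. We have not settled the boundary of (4), or the linear regime when (S) fails. We have also not studied finite-sample failure rates numerically. CaSE is randomized, and its guarantee applies to one run with sizes fixed in advance; repeating it until it succeeds need not preserve (1). Finally, as with weighting, its causal interpretation requires the dismissible component conditions and a state that captures the dependence of death on the past.

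## Appendix

Throughout, $C$ denotes a constant that does not depend on sample sizes, $t$ or $x$.

### I. Clock Representation and Proof of Theorem 1

**Lemma 1.** *Fix paths $\omega_1,\dots,\omega_k$ and a hazard $\lambda\le L$, with cumulative hazard $\Lambda$. Apply the clock rule to independent standard exponential clocks and an independent Poisson schedule $\Pi$ of intensity $\lambda(t,x)\,dt\,du$. Call a point accepted if it causes a death. Then:*

*(a) the death times are independent, with survival functions $e^{-\Lambda(t,\omega_i)}$;*

*(b) given the death times, the initial clocks and the accepted points have the joint law specified in Step 2;*

*(c) given all of these, the remaining points form a Poisson process of intensity $\lambda$ on $\{u>R(t,x)\}$.*

*Proof.* Only finitely many points have $u\le k$ and lie in a visited state, and ties have probability zero. The rule is therefore well defined.

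Fix the clocks. Let $z=\{(t_j,x_j,u_j)\}_{j\le d}$ be a set of points that are all accepted when the rule is run on $z$ alone. Let $G=\{u\le R(t,x)\}$ be the region generated by that run. The accepted set of $\Pi$ equals $z$ if and only if $z\subset\Pi$ and $\Pi\setminus z$ avoids $G$.

The multivariate Mecke equation (Last and Penrose, 2017, Chapter 4) states that the expected sum of $f(z,\Pi\setminus z)\ge0$ over tuples $z$ of distinct points of $\Pi$ is the integral of $\mathbb Ef(z,\Pi)$ against the product intensity. Hence the accepted set has density
$$
\prod_j\lambda(t_j,x_j)\,1\{u_j\le R_j\}\ \exp\Big\{-\sum_x\int_0^\tau\lambda(t,x)R(t,x)\,dt\Big\},
$$
and the other points are conditionally Poisson on the complement of $G$. This proves (c).

Now fix the times $t_j$ and the identities $i_j$ of the patients who die. These determine $x_j$ and $\mathcal R_j$. The clock vectors that produce these deaths are exactly those of the form (3) with all $E_j,E_i'>0$. Here $E_j/R_j$ is the amount subtracted at $t_j$, and $E_i'$ is the final clock of survivor $i$.

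List $i_1,\dots,i_d$ first and the survivors last. The map $(E,E')\mapsto e$ is then triangular, with determinant $\prod_jR_j^{-1}$. The substitution $u_j=V_jR_j$ has the reciprocal determinant. Also $\sum_ie_i=\sum_jE_j+\sum_iE_i'$. The joint density of the deaths and $(E,E',V)$ is therefore
$$
\Big[\prod_j\lambda\{t_j,X(t_j,\omega_{i_j})\}\prod_ie^{-\Lambda(D_i\wedge\tau,\omega_i)}\Big]\ \exp\Big(-\sum_jE_j-\sum_iE_i'\Big)\prod_j1\{0<V_j<1\}.
$$
This factorization proves (a) and (b). ∎

*Proof of Theorem 1.* For each donor group $a$, take four independent objects: paths $\omega^a$, exponential clocks $e^a$, and Poisson processes $\Pi^a$ and $\widetilde\Pi^a$ of intensities $\lambda_a$ and $L-\lambda_a$.

Generate the donors' deaths by the clock rule with $\Pi^a$, and call their risk counts $R^a$. Take the accepted points as the schedule, and the points of $\Pi^a+\widetilde\Pi^a$ above $R^a$ as the alarms. By Lemma 1, this reproduces the joint law of the data and the objects of Step 2.

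Define the *ideal arm* $(a,b)$ by running Step 3 with the complete paths and all of $\Pi^b$. The selected set and $c$ depend only on $e^a$. Given them, the shifted clocks are independent standard exponentials by lack of memory, and the selected paths are independent draws from $Q_a$. By Lemma 1(a), the ideal arm is an independent sample from arm $(a,b)$.

The two ideal arms are functions of $(\omega^1,e^1,\Pi^0)$ and $(\omega^0,e^0,\Pi^1)$, respectively. They are thus independent of each other and of the copied patients, so the four arms have joint law $T_P$.

Every point of $\Pi^b$ missing from the schedule of arm $b$ is an alarm. The actual and ideal runs therefore agree until (F1) or (F2) first occurs. On success, the output equals the ideal trial, which gives (1). ∎

### II. Bounds on the Failure Probability

We use the inequality $\phi(y\mu)\le\max(y,1/y)\phi(\mu)$, for $y>0$, without further comment.

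**Lemma 2.** *In Lemma 1, let the paths be independent draws from $Q_a$. Let $H_i(t)$ be the total amount subtracted from clock $i$ by time $t$. For every $\epsilon>0$,*
$$
\Pr\Big\{\max_i\sup_{t\le\tau}|H_i(t)-\Lambda(t\wedge D_i,\omega_i)|\ge\epsilon\Big\}\le C\epsilon^{-4}\eta_a(k),
$$
*where $C$ depends only on $L$ and $\tau$.*

*Proof.* By Lemma 1, we may regard each death as carrying an independent exponential mark $E_j$. Use the filtration generated by all paths and by the marked deaths up to time $t$.

Put $R_{(i)}=R\{t,X(t,\omega_i)\}$. While patient $i$ is alive, $R_{(i)}\ge1$, and $H_i$ jumps at rate $\lambda R_{(i)}$ by an exponential mark divided by $R_{(i)}$. Thus $Z_i(t)=H_i(t)-\Lambda(t\wedge D_i,\omega_i)$ is a martingale, with
$$
\langle Z_i\rangle_\tau\le2L\int_0^{D_i\wedge\tau}R_{(i)}^{-1}\,dt,\qquad
\mathbb E\sum_t\{Z_i(t)-Z_i(t-)\}^4\le24L\,\mathbb E\int_0^{D_i\wedge\tau}R_{(i)}^{-3}\,dt .
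$$
The Burkholder–Davis–Gundy inequality gives $\mathbb E\sup_tZ_i^4\le C\,\mathbb E[Z_i]_\tau^2$. The second moment of $[Z_i]_\tau-\langle Z_i\rangle_\tau$ is the expected sum of fourth powers above. The Cauchy–Schwarz inequality therefore gives
$$
\mathbb E\sup_tZ_i^4\le C\,\mathbb E\int_0^{D_i\wedge\tau}R_{(i)}^{-2}\,dt .
$$
Summing over patients yields
$$
\sum_i\mathbb E\sup_tZ_i^4\le C\sum_x\int_0^\tau\mathbb E\,\frac{1\{R(t,x)>0\}}{R(t,x)}\,dt .
$$
Here $R(t,x)$ is binomial, with mean $\mu$ between $e^{-L\tau}kq_a$ and $kq_a$. Since $\mathbb E(R+1)^{-1}\le1/\mu$, the integrand is at most $\min(\mu,2/\mu)$. Markov's inequality finishes the proof. ∎

**Lemma 3.** *Let $R'$ and $R$ be binomial, with any joint law and with means $\mu'\le(1-\epsilon)\mu$, where $\mu>0$ and $0<\epsilon<1$. Then*
$$
\mathbb E(R'-R)_+\le\min\{\mu',\,64\epsilon^{-3}/\mu\}\le8\epsilon^{-3/2}(\mu'/\mu)^{1/2}.
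$$

*Proof.* The bound $\mu'$ is immediate, and it implies the bound $64\epsilon^{-3}/\mu$ when $\mu<1$. For $\mu\ge1$, put $Z=(R'-\mu')-(R-\mu)$. Each fourth central moment is at most $3\mu^2+\mu$, so $\mathbb EZ^4\le64\mu^2$. Now use $(R'-R)_+\le(Z-\epsilon\mu)_+\le Z^4/(\epsilon\mu)^3$. The last inequality of the lemma bounds a minimum by a geometric mean. ∎

It suffices to bound (F1) and (F2) for the ideal run of arm $(a,b)$.

For (F1), use the filtration that reveals all paths and clocks at time zero and the Poisson points as time passes. The region $\{R^b<u\le R'\}$ is predictable, and $\Pi^b+\widetilde\Pi^b$ has intensity $L$. Hence
$$
\Pr(\mathrm{F1})\le L\sum_x\int_0^\tau\mathbb E\{R'(t,x)-R^b(t,x)\}_+\,dt . \tag{A.1}
$$
The two counts are binomial, with means $\mu'=m_{ab}\,p_{ab}(t,x)$ and $\mu=k_b\,p_{bb}(t,x)$.

For (F2), let $H_i$ and $H_i'$ refer to the real and ideal runs. If (F2) occurs for donor $i$ at time $t$, then $e_i=H_i(t)$ and $e_i-c>H_i'(t)$, so $c<H_i(t)-H_i'(t)$. By (2) and continuity, $\Lambda_a-\Lambda_b\le\log w_a$ for all $t$, almost surely under $Q_a$. Applying Lemma 2 to both runs gives, for any $\epsilon>0$,
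$$
\Pr(\mathrm{F2})\le\Pr(c\le\log w_a+2\epsilon)+C\epsilon^{-4}\{\eta_a(k_a)+\eta_a(m_{ab})\}. \tag{A.2}
$$
The order statistic $c$ is distributed as $\sum_{j=m_{ab}+1}^{k_a}E_j/j$. Consequently,
$$
c=\log(k_a/m_{ab})+o_p(1)\qquad\text{as }m_{ab}\to\infty. \tag{A.3}
$$

*Verification of (S).* For finite $\mathcal X$, use dominated convergence.

For a Poisson count with mean function $M$, put $\bar M=M(\tau)$. The substitution $z=M(t)$ gives
$$
\eta(k)\le C\sum_xI_x,\qquad I_x=\int_0^{\bar M}\phi(kz^x/x!)\,dz .
$$
Clearly $I_0,I_1\to0$. Let $y$ be the largest $x$ with $k\bar M^x/x!\ge1$, so that $y\to\infty$.

For $x>y$, we have $I_x\le\{\bar M/(x+1)\}\,k\bar M^x/x!$. These terms sum to $O(1/y)$.

For $2\le x\le y$, integration over $(0,\infty)$ gives
$$
I_x\le(x!/k)^{1/x}\Big(\frac1{x+1}+\frac1{x-1}\Big)\le3k^{-1/x}.
$$
Since $k^{-1/y}\le e\bar M/y$ and $y/x\ge1+(y-x)/y$, for large $k$ these terms sum to at most
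$$
\frac{3e\bar M}{y}\sum_{j\ge0}\Big(\frac{e\bar M}y\Big)^{j/y}=O(1/\log y).
$$
Thus (S) holds.

### III. Proof of Theorem 2

We use the likelihood formula for counting processes (Andersen et al., 1993, Section II.7). Let a counting process $K$ have continuous compensator $\widetilde K$. Multiplying its intensity by a positive bounded predictable factor $f$ gives the log likelihood ratio
$$
\int\log f\,dK-\int(f-1)\,d\widetilde K. \tag{A.4}
$$

*Part (a).* Consider a missing arm $(a,b)$ with $\rho_{ab}>0$. The strict inequality involving $v_b$ gives $\mu'\le(1-\epsilon)\mu$ in (A.1), for some $\epsilon>0$, all $x$, almost all $t$ and all large $n$. Lemma 3 then gives $\Pr(\mathrm{F1})\le C\eta_b(k_b)\to0$.

The strict inequality involving $w_a$ gives $\lim k_a/m_{ab}>w_a$. By (A.2) with a small fixed $\epsilon$, together with (A.3) and (S), $\Pr(\mathrm{F2})\to0$.

Now let $P$ be regular and $P'\in\mathcal N_n(\Delta)$. By (A.4), the squared likelihood ratio for the factor $f$ equals the likelihood ratio for $f^2$ times $\exp\{\int(f-1)^2d\widetilde K\}$. Summed over patients and both event types, the exponent is at most $C\Delta^2$. The Cauchy–Schwarz inequality gives
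$$
\Pr\nolimits_{P'}(\text{failure})\le e^{C\Delta^2/2}\Pr\nolimits_P(\text{failure})^{1/2},
$$
which proves uniformity.

*Part (b).* We first find a set on which the target trial has more events than the observed trial. Put $b=1-a$.

Suppose that the inequality involving $w_a$ is violated. For small $\gamma>0$, the predictable set
$$
B=\{(t,\omega):\rho_{aa}S_a+\rho_{ab}S_b>(1+\gamma)\pi_aS_a\}
$$
has positive $dt\otimes Q_a$ measure. On $B$, define
$$
d\nu=\pi_aS_ah_a\,dt\,dQ_a,\qquad d\nu'=(\rho_{aa}S_a+\rho_{ab}S_b)h_a\,dt\,dQ_a .
$$
In this case we perturb $h_a$.

Suppose instead that the inequality involving $v_a$ is violated. For small $\gamma>0$, the set
$$
B=\{(t,x):\rho_{aa}p_{aa}+\rho_{ba}p_{ba}>(1+\gamma)\pi_ap_{aa}\}
$$
has positive measure. On $B$, define
$$
d\nu=\pi_ap_{aa}\lambda_a\,dt,\qquad d\nu'=(\rho_{aa}p_{aa}+\rho_{ba}p_{ba})\lambda_a\,dt .
$$
In this case we perturb $\lambda_a$.

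In both cases, $\nu$ and $\nu'$ are the limits of $n^{-1}$ times the expected number of events of the perturbed type, in the observed and target trials respectively. They satisfy $\nu'\ge(1+\gamma)\nu$ and $0<\nu'(B)<\infty$.

*Arbitrary emulators.* Cut $B$ by time into $d$ sets $B_l$ of equal $\nu'$-mass $\Delta^{-2}$. For $\theta\in\{0,1\}^d$, let $P_\theta\in\mathcal N_n(\Delta)$ multiply the chosen intensity on $B_l$ by $1-\theta_l\Delta/\sqrt n$.

Let $K_l$ be the number of events in $B_l$, and let $\widetilde K_l$ be its compensator under $P$. In the observed trial, $K_l/n\to\nu(B_l)$ in probability. By the central limit theorem and orthogonality of the martingales, the variables $n^{-1/2}(K_l-\widetilde K_l)$ converge jointly to independent $N\{0,\nu(B_l)\}$ variables. By (A.4), the likelihood ratios $\ell_\theta$ of $P_\theta$ to $P$ converge jointly in law to
$$
\exp\sum_l\theta_l(\sigma_lZ_l-\sigma_l^2/2),\qquad \sigma_l^2=\Delta^2\nu(B_l)\le(1+\gamma)^{-1},
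$$
where the $Z_l$ are independent standard normal variables. The same holds in the target trial with $\sigma_l=1$.

Choose $\beta$ strictly between $\Phi(-1/2)$ and $\Phi\{-1/(2\sqrt{1+\gamma})\}$. Draw $\theta$ uniformly, and call a guess successful if it has at most $\beta d$ wrong coordinates. In either trial, the optimal success probability is
$$
2^{-d}\,\mathbb E_P\max_{\hat\theta}\sum_{\theta:\|\theta-\hat\theta\|_1\le\beta d}\ell_\theta .
$$
The likelihood ratios and their limits have mean one, so they are uniformly integrable. The success probability therefore converges to its value in the experiment of independent $N(\theta_l\sigma_l,1)$ observations.

In that experiment the coordinates of $\theta$ are independent given the data, so the coordinatewise Bayes guess is optimal. Its errors are independent, with probabilities $\Phi(-\sigma_l/2)$. As $d\to\infty$, the limiting success probability thus tends to one for the target trial and to zero for the observed trial.

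Applying the optimal target rule to an emulator's output, and guessing arbitrarily on failure, gives a rule for the observed trial. Hence $\max_\theta\mathrm{err}(P_\theta)$ is at least the difference between the two optimal success probabilities. Letting $n\to\infty$ and then $d\to\infty$ proves the first assertion.

*Exact emulators.* Let $P'$ halve the chosen intensity on $B$. Under $P$, by (A.4), $n^{-1}$ times the log likelihood ratio of $P$ to $P'$ tends to $(\log2-\tfrac12)\nu(B)$ in the observed trial. In the target trial it tends to $(\log2-\tfrac12)\nu'(B)$.

Choose $c_1<c_2$ strictly between these limits, and put $F=\{dT_P/dT_{P'}\ge e^{nc_2}\}$. By change of measure and (1),
$$
\Pr\nolimits_P(\text{output}\in F)\le o(1)+e^{nc_1}T_{P'}(F)\le o(1)+e^{n(c_1-c_2)}\to0 .
$$
By (1) again, the probability of returning a data set outside $F$ is at most $T_P(F^c)\to0$. The emulator therefore fails with probability tending to one. ∎

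### IV. Proof of Theorem 3

Put $l_n=\log n/\log\log n$. In the Poisson case,
$$
q_a(t,x)=e^{-M_a(t)}M_a(t)^x/x! .
$$
In the negative binomial case, uniformly in $t$ and $x$,
$$
q_a(t,x)\asymp(x+1)^{\kappa-1}y_a(t)^x,\qquad y_a=\frac{M_a}{\kappa+M_a}\le y_1(\tau)<1. \tag{A.5}
$$

*Attainability.* Let $(a,b)$ be either missing arm. In both cases $m\to\infty$ and $m=o(n)$, so $k_0$ and $k_1$ are of order $n$.

Since $N(\tau)$ has an exponential tail, $\eta_a(k)=O(\log n)$ for $k\le n$. To see this, bound $\phi$ by one for $x\le C\log n$ and by $kq_a$ otherwise. Take $\epsilon=\frac13\log(n/m)$ in (A.2), which is at least of order $l_n$. Together with (A.3), this gives $\Pr(\mathrm{F2})\to0$. It remains to bound (A.1).

In case (a), choose $\gamma>0$ with $(1+\gamma)\log r<s$. For either missing arm, $q_a\le Cr^xq_b$. Hence, for $x\le(1+\gamma)l_n$,
$$
\mu'/\mu\le C\exp[-\{s-(1+\gamma)\log r\}\,l_n].
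$$
By Lemma 3, these $O(l_n)$ states contribute $o(1)$ to (A.1). By Stirling's formula, the other states contribute at most
$$
L\tau\, n\,Q_a\{N(\tau)>(1+\gamma)l_n\}=n^{-\gamma+o(1)} .
$$

In case (b), the function $\log(1+z/r)/\log(1+z)$ increases in $z>0$. Indeed, its numerator and denominator vanish at zero, and the ratio $(1+z)/(r+z)$ of their derivatives increases. Taking $z=\kappa/M_0(t)$ shows that $y_1(t)\le y_0(t)^{s^*}$ for all $t\le\tau$. Also $y_0\le y_1\le y_1^{s^*}$.

Fix $s'\in(s,s^*)$. By (A.5), there is a $\chi<1$ such that $q_a\le C\chi^xq_b^{s'}$ for either missing arm. Therefore
$$
\mu'\le Cn^{s-s'}\chi^x\mu^{s'} .
$$
If $\mu<1$, the integrand of (A.1) is at most $\mu'\le Cn^{s-s'}\chi^x$. If $\mu\ge1$, then $\mu'/\mu\le Cn^{s-s'}\chi^x$, and for large $n$ Lemma 3 bounds the integrand by $C(n^{s-s'}\chi^x)^{1/2}$. Summing over $x$ gives $\Pr(\mathrm{F1})\to0$.

*Unattainability.* For a state $x_n$, let $\nu_n$ be the expected number of deaths in that state in observed arm $0$. Let $\nu_n'$ be the corresponding number in target arm $(1,0)$. Since $\lambda_0$ is bounded above and away from zero,
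$$
\nu_n\asymp n\int_0^\tau q_0(t,x_n)\,dt,\qquad \nu_n'\asymp m\int_0^\tau q_1(t,x_n)\,dt .
$$
We choose $x_n$ so that
$$
\nu_n'/(1+\nu_n)\to\infty. \tag{A.6}
$$

In case (a), take $x_n=\lfloor(1-\gamma)l_n\rfloor$, where $\gamma>0$ and $(1-\gamma)\log r>s$. Stirling's formula gives $\nu_n'=n^{\gamma+o(1)}$. Moreover, $\nu_n/\nu_n'\le Ce^{sl_n}r^{-x_n}\to0$.

In case (b), since $s>s^*$, there are $t_0\in(0,\tau)$ and $\gamma>0$ with $\gamma|\log y_0(\tau)|>1$ and $\gamma|\log y_1(t_0)|<s$. Take $x_n=\lfloor\gamma\log n\rfloor$. By (A.5), $\nu_n\to0$ and $\nu_n'\to\infty$. Thus (A.6) holds in both cases.

Put $\delta_n=\{\nu_n'(1+\nu_n)\}^{-1/4}$. Then $\delta_n\to0$, $\delta_n^2\nu_n\to0$ and $\delta_n^2\nu_n'\to\infty$. Fix $d$. For $j=0,\dots,d-1$, let $P_j$ multiply $\lambda_0(\cdot,x_n)$ by $1-j\delta_n$.

By (A.4), the Kullback–Leibler divergence between the observed trials under $P_0$ and $P_j$ is $O(\delta_n^2\nu_n)\to0$. The output laws of any emulator under these $d$ parameters therefore differ by $o(1)$ in total variation.

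In target arm $(1,0)$, let $K$ count the deaths in state $x_n$, and put $\widetilde K=\int_0^\tau\lambda_0(t,x_n)R(t,x_n)\,dt$. Under $P_j$, the variable $\widetilde K$ is a sum of independent terms in $[0,L\tau]$, with total mean between $\nu_n'$ and $e^{L\tau}\nu_n'$. Thus $\widetilde K\ge\nu_n'/2$ with probability tending to one. The variable $K-(1-j\delta_n)\widetilde K$ has mean zero and variance $O(\nu_n')$. It follows that
$$
K/\widetilde K=1-j\delta_n+o_p(\delta_n).
$$
Hence there are disjoint sets $F_j$ with $T_{P_j}(F_j)\to1$. Since the output laws nearly coincide, for some $j$ the output lies in $F_j$ with $P_j$-probability at most $1/d+o(1)$. Therefore $\max_j\mathrm{err}(P_j)\ge1-1/d-o(1)$. As $d$ is arbitrary, the proof is complete. ∎

### V. Proof of Theorem 4

*Part (a).* By Lemma 1, when $Q_0=Q_1$ the pairs $(\omega_i,e_i)$ are independent and identically distributed across both arms. So are the complete paths cut at $\zeta_i$, together with the $\zeta_i$. A permutation test on these records has level $\alpha$. The proposed test rejects only when all these records are observed and that permutation test rejects.

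*Part (b).* Suppose that patient $i$ of arm $a$ dies before $\zeta_i$. Then
$$
H_i(D_i)=e_i>\Gamma(D_i,\omega_i)\ge\Lambda_a(D_i,\omega_i)+\epsilon .
$$
By Lemma 2 and (S), the probability that this happens to any patient tends to zero under $P$. The alternatives are contiguous to $P$, by the second-moment bound in Appendix III. The probability therefore tends to zero under them as well.

For $t<\tau$, we have $\Pr(\zeta_i>t\mid\omega_i)=e^{-\Gamma(t,\omega_i)}$. Under $P$, the scores are thus independent and identically distributed, with mean zero and variance $4\mathcal I>0$. Under the alternative, the scores in arm 1 have mean $\{4\mathcal I+o(1)\}/\sqrt n$ and variance $4\mathcal I+o(1)$. All scores have bounded third absolute moments. By Lyapunov's theorem, $\sqrt n$ times the difference of arm means converges to $N(4\mathcal I,16\mathcal I)$ under the alternative.

For independent and identically distributed scores with positive variance and finite third absolute moment, the permutation distribution of the standardized difference of means converges in probability to $N(0,1)$ (Hoeffding, 1952). The critical value therefore tends to $4\sqrt{\mathcal I}\,z_\alpha$ under $P$, and by contiguity under the alternative. The limiting power is $\Phi(\sqrt{\mathcal I}-z_\alpha)$.

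For the upper bound, compare the alternative with the null parameter that has the same hazards and, in both arms, the recurrent event intensity
$$
h\Big(1+\frac g{\sqrt n}\,\frac{S_1}{S_0+S_1}\Big).
$$
By (A.4) and the central limit theorem, under this null the log likelihood ratio is asymptotically normal, with variance
$$
\frac12\,\mathbb E_Q\int_0^\tau g^2h\,\frac{S_1S_0^2+S_0S_1^2}{(S_0+S_1)^2}\,dt=\mathcal I^*
$$
and mean $-\mathcal I^*/2$. The Neyman–Pearson lemma bounds the limiting power of any level-$\alpha$ test by $\Phi(\sqrt{\mathcal I^*}-z_\alpha)$. ∎
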